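# Learning the Prior from Leaky Samples in Minimal Peer Prediction

Claude

*Autonomous unpublished manuscript*

A minimal peer prediction mechanism can accommodate subjective priors by learning from reports on other tasks. Witkowski and Parkes [2013] show that on the order of $b^{-2}\log(1/b)$ tasks suffice when every signal moves an agent's belief by at least $b$, provided that those reports stay secret. We determine how many tasks are needed when an agent may have seen the reports on $k\ge1$ of them and the mechanism does not know which. Signals are binary, each agent reports once, and her payment uses $r$ reports of other agents per task. Strict truthfulness after every such leak then takes
$$(1+o(1))\,\frac{k}{\sqrt{2b}\,\tanh(r\sqrt{2b})}$$
other tasks as $b\to0$, uniformly in $k$ and $r$. Thus, without a belief change bound, one leaked task defeats every mechanism in this model. For $r=1$ the answer is asymptotically $k/(2b)$, and the mechanism of Witkowski and Parkes attains it. For larger $r$ we give a new mechanism that attains the bound, and we show that with bounded payments its saving necessarily comes with incentives exponentially small in $k$.

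## 1. INTRODUCTION

Consider a requester who collects binary votes on many similar items, called *worlds*. Each agent has her own prior and reports only her vote. The empirical peer shadowing mechanism of Witkowski and Parkes [2013] scores her against a peer in the same world, using the frequency of votes in other worlds as a baseline. Their analysis trades the number of other worlds against a lower bound $b$ on how far a signal moves an agent's belief. They ask whether this trade-off can be tightened, and whether a poll with a single world can be made truthful.

With perfect secrecy the trade-off disappears. The incentive is linear in the empirical frequency, so one unseen sample is enough. But this guarantee is fragile, because an agent who sees that sample can lose her incentive to be truthful. Workers compare notes and browse items that others have labeled. The mechanism cannot discard the affected worlds if it does not know which they are.

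We show that leaks restore the trade-off, and we find its asymptotic form. Let $N(k,r,b)$ be the least number of other worlds that permits strict truthfulness when the reports in any $k$ of them may leak, whatever those reports say. The payment may use $r$ peers from the agent's world and $r$ reports from each other world. Our main result (Theorems 5.3 and 6.3) is that
$$N(k,r,b)=(1+o(1))\,\frac{k}{\sqrt{2b}\,\tanh(r\sqrt{2b})}\qquad\text{as }b\to0, \tag{1}$$
uniformly in $k\ge1$ and $r\ge1$. This has three consequences:

- No finite number of worlds protects against even one leaked world for all admissible priors. A restriction such as the belief change bound is necessary.
- Among mechanisms with the same inputs ($r=1$), empirical peer shadowing is asymptotically optimal, including the leading constant.
- Larger crowds lower the requirement to about $k/(2rb)$ while $r\ll b^{-1/2}$. They cannot lower it below $(1-o(1))\,k/\sqrt{2b}$.

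The usual statistical arguments do not give the lower bound. Strict incentives may be arbitrarily small, so a mechanism can stake everything on a very unlikely event. Our mechanism for $r>1$ does exactly this. The lower bound instead treats leaks as derivatives of a polynomial.

Sections 2 and 3 give the model and two tools. Section 4 analyzes empirical peer shadowing exactly and shows that a truthful single-world poll exists if and only if $b>\frac32-\sqrt2$. Section 5 proves the lower bound. Section 6 presents the matching mechanism and bounds the size of incentives, and Section 7 lists open questions.

### Related Work

The closest work is that of Witkowski and Parkes [2013], whose model is our case $k=0$. The fact that one secret sample suffices is not new. The resulting payment is in essence the agreement-minus-baseline score of Dasgupta and Ghosh [2013], later generalized by Shnayder et al. [2016].

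Kong [2020] obtains dominant truthfulness under consistent strategies with a constant number of tasks. Aznag et al. [2026] and Kong [2026] prove sharp task bounds for payments that estimate a mutual information. In these papers each agent answers all the tasks, and the bounds depend on the number of signal values. Frongillo [2026] lets an agent see all of her own signals before she reports. Our agents see reports made by *others*, and the number of tasks then grows as signals weaken, even for binary signals. We know of no earlier lower bound for such leaks.

Minimal single-world mechanisms cannot be strictly truthful for unrestricted priors [Jurca and Faltings 2011; Radanovic and Faltings 2013]. Frongillo and Witkowski [2017] and Zheng et al. [2021] give geometric conditions for existence with one and with many tasks. Proposition 4.2 uses the familiar obstruction from this literature, two equal posteriors, to locate the critical value of $b$.

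Schoenebeck et al. [2021] use robust learning to elicit information when some agents are adversarial. Here all reports are honest, and only the agent's knowledge changes.

Several techniques are borrowed. Symmetrization goes back to Minsky and Papert [1969], and the link between rare events and ratios of polynomials is familiar from postselection [Aaronson 2005]. Conditioning on balanced counts to remove an unknown bias is the idea of von Neumann [1951]. Theorem 6.4 adapts the two-point contamination argument of robust statistics [e.g., Chen et al. 2018].

## 2. MODEL

Each agent belongs to one world and observes a signal $S\in\{0,1\}$, also written $\{l,h\}$. We identify the state of a world with the probability $\theta$ of a high signal. Signals in a world are independent given its state. An agent believes that the states of different worlds are drawn independently from her *type* $\mu$. A type is *admissible* if it is supported on finitely many points of $(0,1)$, and on at least two.

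Write $p=E[\theta]$ and $\sigma^2=\mathrm{Var}(\theta)$. Let $p(h|s)$ be the agent's probability that a peer observes $h$ when she observes $s$. Bayes' rule gives
$$p(h|h)-p=\frac{\sigma^2}{p},\qquad p-p(h|l)=\frac{\sigma^2}{1-p}. \tag{2}$$
The *belief change* of the type is the smaller of these, $\sigma^2/\max(p,1-p)$. For $0<b<1/2$, a *$b$-type* is an admissible type with belief change at least $b$.

*Definition 2.1 (Mechanism).* An $(n,r)$-mechanism pays an agent a real amount $u(x;y,z_1,\dots,z_n)$. Here $x$ is her report, $y\in\{0,1\}^r$ lists the reports of $r\ge1$ peers in her world, and $z_i\in\{0,1\}^r$ lists $r$ reports from the $i$th other world. We write
$$D(y;z_1,\dots,z_n)=u(h;y,z_1,\dots,z_n)-u(l;y,z_1,\dots,z_n).$$

Agents are risk neutral, so a randomized payment is represented by its expectation. In particular, if a mechanism samples worlds from a pool, then $n$ is the size of the pool. A mechanism may ignore any of its inputs.

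*Definition 2.2 (Truthfulness under leaks).* A mechanism is *$k$-leak truthful* for $b$ if, when all other agents report truthfully,
$$E[D\mid S=h,\,z_K]>0>E[D\mid S=l,\,z_K] \tag{3}$$
for every $b$-type, every set $K\subseteq\{1,\dots,n\}$ with $|K|\le k$, and every value of $z_K=(z_i)_{i\in K}$. It has *margin* $\gamma$ if, in addition, both expectations always have absolute value at least $\gamma$. We denote by $N(k,r,b)$ the least $n$ for which a $k$-leak truthful $(n,r)$-mechanism exists.

For $k=0$ this is strict ex post subjective incentive compatibility. Other information about the worlds in $K$, such as their states, only averages the inequalities in (3). Our positive results therefore cover such information too.

## 3. PRELIMINARIES

### 3.1. Two-State Types

Fix $\Delta\in(0,1)$. For $w\in(-1,1)$, let $\mu_w$ put probability $(1\pm w)/2$ on the states $(1\pm\Delta)/2$. Then $p=(1+w\Delta)/2$ and $\sigma^2=\Delta^2(1-w^2)/4$, so the belief change is
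$$\frac{\Delta^2(1-w^2)}{2(1+|w|\Delta)}\ \ge\ \frac{\Delta^2(1-|w|)}{2}. \tag{4}$$
A signal multiplies or divides the odds of the two states by $(1+\Delta)/(1-\Delta)$. The agent's posterior on her own world is therefore $\mu_{w_h}$ or $\mu_{w_l}$, where
$$\operatorname{artanh}w_h=\operatorname{artanh}w+\operatorname{artanh}\Delta,\qquad \operatorname{artanh}w_l=\operatorname{artanh}w-\operatorname{artanh}\Delta. \tag{5}$$

### 3.2. The Rate Function

For $x\in[0,1]$ define
$$T_r(x)=\frac{(1+x)^r-(1-x)^r}{(1+x)^r+(1-x)^r},\qquad \varphi_r(x)=x\,T_r(x).$$
Thus $T_r(x)=\tanh(r\operatorname{artanh}x)$ for $x<1$. The function $\varphi_r$ increases from $0$ to $1$, has positive derivative on $(0,1)$, and satisfies $\varphi_r(x)\le x$.

**LEMMA 3.1.** *For $\lambda,x\in[0,1]$ we have $\varphi_r(\lambda x)\ge\lambda^2\varphi_r(x)$. Moreover, $\varphi_r(x)=(1+o(1))\,x\tanh(rx)$ as $x\to0$, uniformly in $r$.*

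PROOF. With $\xi=\operatorname{artanh}x$ we have $T_r'(x)=r\cosh^2(\xi)/\cosh^2(r\xi)$, which is nonincreasing. So $T_r$ is concave, and $T_r(\lambda x)\ge\lambda T_r(x)$. For the second claim, monotonicity and concavity of $\tanh$ give
$$\tanh(rx)\le T_r(x)\le\frac{\operatorname{artanh}x}{x}\tanh(rx).\qquad\square$$

It thus suffices to prove (1) with denominator $\varphi_r(\sqrt{2b})$.

## 4. EMPIRICAL PEER SHADOWING UNDER LEAKS

### 4.1. Mechanism

Let $r=1$ and $n\ge1$, and put $\hat p=\frac1n\sum_i z_i$. Empirical peer shadowing moves $\hat p$ up or down by a constant $d>0$, according to the agent's report. It then scores the result against $y$ with the quadratic scoring rule, which gives $D=4d(y-\hat p)$. After scaling and adding a term that does not depend on $x$, the payment is
$$u=\tfrac12+\big(x-\tfrac12\big)(y-\hat p)\in[0,1]. \tag{6}$$

### 4.2. Analysis

**THEOREM 4.1.** *Mechanism (6) is $k$-leak truthful for $b$ if and only if $n>k/(2b)$. In that case it has margin $b-k/(2n)$.*

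PROOF. Fix a $b$-type and let $\rho=\sigma^2/(p(1-p))$. Then $\rho\ge b/\min(p,1-p)\ge2b$. The two quantities in (2) equal $(1-p)\rho$ and $p\rho$, and both are at least $b$. Given the leak, the expectation $\bar p$ of $\hat p$ satisfies
$$p-pk/n\le\bar p\le p+(1-p)k/n.$$
If $n>k/(2b)$, the gain from truthfulness after a high signal is
$$p(h|h)-\bar p\ \ge\ (1-p)\rho\Big(1-\frac{k}{\rho n}\Big)\ \ge\ b-\frac{k}{2n}>0.$$
The low signal is symmetric.

Conversely, let $n\le k/(2b)$. Take $\mu_0$ with $\Delta=\sqrt{2b}$ and leak $\min(k,n)$ high reports. Then $\bar p\ge\frac12+b=p(h|h)$, so (3) fails. □

*Example.* For $b=0.05$, the bound of Witkowski and Parkes asks for 1351 samples. One sample suffices if it stays secret, and 11 withstand one leak. Their 1351 samples withstand 135 leaks.

We can also say exactly when no other world is needed, which is the case of an opinion poll.

**PROPOSITION 4.2.** *Let $b^*=\frac32-\sqrt2\approx0.086$. For all $k\ge0$ and $r\ge1$, we have $N(k,r,b)=0$ if and only if $b>b^*$. For $b\le b^*$ we have $N(0,r,b)=1$.*

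PROOF. As in Lemma 5.2 of Witkowski and Parkes [2013],
$$p(h|h)\ge p+b(1-p)/p\ge2\sqrt b-b.$$
This exceeds $1/2$ when $b>b^*$, and by symmetry $p(h|l)<1/2$. Paying for agreement with one peer is then strictly truthful.

Now let $b\le b^*$ and $\Delta^2=\sqrt2-1$. By (4), both $\mu_{-\Delta}$ and $\mu_\Delta$ have belief change $b^*$. By (5), the first type after $h$ and the second after $l$ have the same posterior $\mu_0$. For $n=0$, condition (3) would make the same expectation both positive and negative. The last claim follows from Theorem 4.1. □

## 5. THE LOWER BOUND

We will describe the agent's incentive by a ratio $A(t)/B(t)$ of polynomials of degree at most $n$, where $t$ encodes her prior. Truthfulness forces this ratio to stay close to $t$. Leaks force the same for ratios of derivatives. Two lemmas show that this requires high degree.

**LEMMA 5.1.** *Let $k\ge1$, $C>0$ and $0<t_0<t$. Let $F$ and $G$ be polynomials with $F^{(j)}(s)>0$ and $G^{(j)}(s)\le CsF^{(j)}(s)$ for all $s\in[t_0,t]$ and $0\le j\le k$. Then, for $0\le L\le(t-t_0)/k$,*
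$$G(t)\le C\Big(tF(t)-k\int_{t-L}^tF(x)\,dx\Big).$$

PROOF. Taylor's formula gives $F=\Pi+R$ on $[t_0,t]$, where
$$\Pi(x)=\sum_{j<k}F^{(j)}(t_0)\frac{(x-t_0)^j}{j!},\qquad R(x)=\int_{t_0}^xF^{(k)}(s)\frac{(x-s)^{k-1}}{(k-1)!}\,ds.$$
Expanding $G(t)$ in the same way and bounding each derivative of $G$, we get
$$tF(t)-\frac{G(t)}C\ \ge\ (t-t_0)\Pi(t)+\int_{t_0}^tF^{(k)}(s)\frac{(t-s)^k}{(k-1)!}\,ds\ =\ (t-t_0)\Pi(t)+k\int_{t_0}^tR(x)\,dx.$$
Since $\Pi$ is positive and nondecreasing, the first term is at least $k\int_{t-L}^t\Pi$. Since $R\ge0$, the second is at least $k\int_{t-L}^tR$. □

For a polynomial $F$ of degree at most $n$, write $F_*(t)=t^nF(1/t)$.

**LEMMA 5.2.** *For every $\lambda\in(0,1)$ there is an $\eta>0$ with the following property. Let $k\ge1$, $0<W\le1$ and $0<\beta\le\eta W$. Suppose that polynomials $A$ and $B$ of degree at most $n$ satisfy*
$$e^{-\beta}\,tB^{(j)}(t)<A^{(j)}(t)<e^{\beta}\,tB^{(j)}(t), \tag{7}$$
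$$e^{-\beta}\,tA_*^{(j)}(t)<B_*^{(j)}(t)<e^{\beta}\,tA_*^{(j)}(t) \tag{8}$$
*for all $t\in[e^{-W},e^W]$ and $0\le j\le k$. Then $n+1>2\lambda k/\beta$.*

PROOF. Comparing the outer terms shows that every derivative appearing in (7) and (8) is positive.

*(Step 1): Choosing a point.* Let $f(\xi)=\ln B(e^\xi)$ on $[-W,W]$. This function increases, while $f(\xi)-n\xi=\ln B_*(e^{-\xi})$ decreases. Hence $f(\xi)-n\xi/2$ is $(n/2)$-Lipschitz.

Let $\xi_0$ minimize $f(\xi)-n\xi/2+n\xi^2/W$ on $[-W,W]$. Comparison with $\xi=0$ gives $|\xi_0|\le W/2$. Comparison with $\xi_0\pm s$ then gives
$$f(\xi_0+s)+f(\xi_0-s)-2f(\xi_0)\ge-2ns^2/W\qquad(0\le s\le W/2). \tag{9}$$

*(Step 2): Two opposite estimates.* Put $t=e^{\xi_0}$ and $\ell=W/(4k)$. Apply Lemma 5.1 to $(F,G)=(B,A)$ with $C=e^\beta$, $t_0=te^{-W/2}$ and $L=t(1-e^{-\ell})$. This is allowed because $kL\le tW/4\le t-t_0$. Substituting $x=te^{-s}$ in the integral yields
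$$\frac{A(t)}{tB(t)}\le e^\beta(1-kI_-),\qquad I_-=\int_0^\ell e^{-s+f(\xi_0-s)-f(\xi_0)}\,ds.$$
The same argument for $(F,G)=(A_*,B_*)$ at the point $1/t$ yields
$$\frac{tB(t)}{A(t)}\le e^\beta(1-kI_+),\qquad I_+=\int_0^\ell e^{-(n+1)s}\,\frac{A(te^s)}{A(t)}\,ds.$$
By (7) with $j=0$,
$$I_+\ge\int_0^\ell e^{-2\beta-ns+f(\xi_0+s)-f(\xi_0)}\,ds.$$

*(Step 3): Combining them.* The left sides of the two estimates are positive and have product $1$. Multiplying them and using $1-x\le e^{-x}$ gives $2\beta\ge k(I_-+I_+)$. We apply the inequality of arithmetic and geometric means to the two integrands and use (9), to obtain
$$\beta e^\beta\ \ge\ k\int_0^{W/(4k)}\exp\Big(-\frac{(n+1)s}{2}-\frac{ns^2}{W}\Big)\,ds.$$
Suppose that $n+1\le2\lambda k/\beta$. Substituting $s=\beta v/k$ and using $\beta\le\eta W\le\eta$, we find
$$e^\eta\ \ge\ \int_0^{1/(4\eta)}e^{-\lambda v-2\eta v^2}\,dv.$$
As $\eta\to0$, the left side tends to $1$ and the right side tends to $1/\lambda>1$. This is a contradiction once $\eta$ is small enough in terms of $\lambda$ alone. □

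**THEOREM 5.3 (LOWER BOUND).** *As $b\to0$, uniformly in $k\ge1$ and $r\ge1$,*
$$N(k,r,b)\ge(1-o(1))\,\frac{k}{\varphi_r(\sqrt{2b})}.$$

PROOF. Fix $\epsilon\in(0,1/2)$. For small $b$ let $\Delta=\sqrt{2b/(1-\epsilon)}<1$. By (4), $\mu_w$ is a $b$-type whenever $|w|\le\epsilon$.

Take a $k$-leak truthful $(n,r)$-mechanism with $n=\max(N(k,r,b),k)$, adding ignored worlds if necessary. Averaging over permutations of the other worlds preserves (3), so we may assume that $D$ is symmetric in them. Extend $D$ multilinearly to measures on $\{0,1\}^r$. On probability measures, $D$ is then the expectation under independent draws.

*(Step 1): Coordinates for beliefs.* Let $P_\pm$ be the distribution of $r$ signals in state $(1\pm\Delta)/2$, and let $\tau=T_r(\Delta)$. The ratios $P_+/P_-$ and $P_-/P_+$ are at most $((1+\Delta)/(1-\Delta))^r$. Hence $|P_+-P_-|\le\tau(P_++P_-)$ pointwise, and
$$Q_\pm=\frac{P_++P_-}{2}\pm\frac{P_+-P_-}{2\tau}$$
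are probability distributions. Under $\mu_w$, the $r$ reports from a world have distribution
$$\frac{tQ_++Q_-}{1+t},\qquad\text{where }\ t=t(w)=\frac{1+\tau w}{1-\tau w}.$$
As $w$ ranges over $[-\epsilon,\epsilon]$, the value $\ln t=2\operatorname{artanh}(\tau w)$ covers $[-W,W]$ for $W=\tau\epsilon$.

Given the agent's signal, the distribution of $y$ has the same form, with $t_h=t(w_h)$ or $t_l=t(w_l)$ in place of $t$. The map $\xi\mapsto\operatorname{artanh}(\tau\tanh\xi)$ has derivative in $(0,\tau]$. So (5) gives
$$e^{-\beta}t\le t_l<t_h\le e^\beta t,\qquad\text{where }\ \beta=2\tau\operatorname{artanh}\Delta. \tag{10}$$

*(Step 2): Leaks are derivatives.* With $R_t=tQ_++Q_-$, define polynomials
$$B(t)=D(Q_+;R_t,\dots,R_t),\qquad A(t)=-D(Q_-;R_t,\dots,R_t).$$
By symmetry, differentiating $j\le k$ times replaces the first $j$ copies of $R_t$ by $Q_+$ and multiplies by $n!/(n-j)!$.

Take (3) for the type $\mu_w$ and $K=\{1,\dots,j\}$. It holds for every $z_K$, so we may average it over independent draws from $Q_+$. After clearing positive factors, this gives
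$$t_hB^{(j)}(t)-A^{(j)}(t)>0>t_lB^{(j)}(t)-A^{(j)}(t).$$
Thus $B^{(j)}(t)>0$, and (10) implies (7).

The polynomials $A_*(s)$ and $B_*(s)$ are obtained by using $Q_++sQ_-$ in place of $R_t$, so their derivatives insert copies of $Q_-$. Averaging (3) over draws from $Q_-$ gives, for $s=1/t$,
$$t_hB_*^{(j)}(s)-A_*^{(j)}(s)>0>t_lB_*^{(j)}(s)-A_*^{(j)}(s).$$
Thus $B_*^{(j)}(s)>0$, and (10) implies (8) at $s$.

*(Step 3): The degree bound.* The ratio $\beta/W=2\operatorname{artanh}(\Delta)/\epsilon$ tends to $0$ with $b$ and depends on neither $k$ nor $r$. For small $b$, Lemma 5.2 with $\lambda=1-\epsilon$ and then Lemma 3.1 give
$$n+1>\frac{(1-\epsilon)k}{\tau\operatorname{artanh}\Delta}\ \ge\ (1-\epsilon)^2\,\frac{\Delta}{\operatorname{artanh}\Delta}\cdot\frac{k}{\varphi_r(\sqrt{2b})}.$$
Since $\varphi_r(\sqrt{2b})\le\sqrt{2b}$, the right side divided by $k$ tends to infinity uniformly. Hence $n=N(k,r,b)$ for small $b$, and the additive $1$ is negligible. As $\epsilon$ was arbitrary, the theorem follows. □

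**COROLLARY 5.4.** *For no finite $n$ and $r$ does an $(n,r)$-mechanism satisfy (3) with $k=1$ for all admissible types.*

PROOF. Such a mechanism would give $N(1,r,b)\le n$ for every $b$. □

## 6. THE BALANCED UNANIMITY MECHANISM

The agent's signal says more about whether $r$ peers are all high or all low than about a single peer. However, the prior odds of these two events can be extreme. The next mechanism removes those odds by paying only when the two events occur equally often.

### 6.1. Mechanism

The parameters are integers $J>k\ge1$ and $M\ge1$. Let $\kappa=k/J$ and $n=M+2(J+k)-1$.

1. Set aside $M$ other worlds as the *pilot group*. Take one report from each, and let $\hat p$ be the fraction that are high.
2. The remaining worlds and the agent's own form the *main group*. Call one of these worlds *high* if its $r$ reports are all high, and *low* if they are all low. For the agent's world, use the peers' reports $y$.
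3. Call the main group *balanced at $i$* if it has exactly $i$ high and $i$ low worlds. Unless it is balanced at some $i\ge J$, pay nothing.
4. Otherwise, pay $1+\kappa\hat p$ if the agent reports $h$ and her world is high. Pay $1+\kappa(1-\hat p)$ if she reports $l$ and her world is low. Pay nothing in the remaining cases.

### 6.2. Analysis

For a given type, the probabilities that the agent observes $h$ in a low world and in a high world are
$$a=\frac{E[\theta(1-\theta)^r]}{E[(1-\theta)^r]},\qquad c=\frac{E[\theta^{r+1}]}{E[\theta^r]}.$$
We have $0<a<p<c<1$, because $\theta$ is negatively correlated with $(1-\theta)^r$ and positively correlated with $\theta^r$. For the type $\mu_0$ with $\Delta=\sqrt{2b}$, the gap $c-a$ equals $\varphi_r(\sqrt{2b})$. The first lemma shows that this is almost the worst case, however many states a type has.

**LEMMA 6.1.** *Every $b$-type satisfies $c-a\ge(1-b/2)\,\varphi_r(\sqrt{2b})$.*

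PROOF. Let $m=(a+c)/2$. Exchanging $h$ and $l$ if necessary, assume $m\ge1/2$. Put
$$X=\frac{\theta-m}{m}\in(-1,1),\qquad \delta=\frac{c-a}{2m}\in(0,1).$$
The definition of $c$ gives $E[(X-\delta)(1+X)^r]=0$. The function $\psi(\theta)=((2m-\theta)/(1-\theta))^r$ is nondecreasing, so
$$E[(\theta-a)(2m-\theta)^r]=E[(\theta-a)(1-\theta)^r\psi(\theta)]\ge\psi(a)\,E[(\theta-a)(1-\theta)^r]=0.$$
That is, $E[(X+\delta)(1-X)^r]\ge0$. Hence $E[G(X^2)]\le0$, where the polynomial $G$ is defined by
$$G(x^2)=\tfrac12\big[(x-\delta)(1+x)^r-(x+\delta)(1-x)^r\big].$$
For $x\in[0,1]$ this equals $\frac12[(1+x)^r+(1-x)^r]\,(\varphi_r(x)-\delta)$. So the point $s_0\in(0,1)$ with $\varphi_r(\sqrt{s_0})=\delta$ satisfies $G(s_0)=0$ and $G'(s_0)>0$.

We claim that
$$H(s):=G(s)-G'(s_0)(s-s_0)\ge0\qquad\text{for all }s\ge0.$$
For $r\le2$, $G$ is linear and $H=0$. Let $r\ge3$. The degree of $G$ is $\lceil r/2\rceil$, and for $1\le i\le\lceil r/2\rceil$ its coefficient of $s^i$ is
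$$\binom{r}{2i-1}\Big(1-\delta\,\frac{r-2i+1}{2i}\Big).$$
The second factor increases with $i$ and is positive at the last index. So among these coefficients, all negative ones precede all positive ones. Passing to $H$ lowers the first of them, which preserves this pattern. Counting the constant term, $H$ has at most two sign changes. By Descartes' rule of signs, $s_0$ is its only positive root and has multiplicity exactly two. The leading coefficient is positive, so the claim follows.

Taking expectations gives $G'(s_0)(E[X^2]-s_0)\le E[G(X^2)]\le0$. Therefore $\delta\ge\varphi_r(\sqrt{E[X^2]})$.

Finally, let $\zeta=|p-m|$. Since $\sigma^2\ge bp\ge b(m-\zeta)$,
$$E[X^2]=\frac{\sigma^2+\zeta^2}{m^2}\ \ge\ \frac{bm-b^2/4}{m^2}\ \ge\ 2b\cdot\frac{1-b/2}{2m}.$$
Lemma 3.1 gives $\delta\ge\frac{1-b/2}{2m}\varphi_r(\sqrt{2b})$, and $c-a=2m\delta$. □

**LEMMA 6.2.** *The Balanced Unanimity Mechanism satisfies (3) for every admissible type with*
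$$(1-\kappa)(c-a)>\kappa\Big(\frac12+\frac{2k}{M}+\kappa\Big). \tag{11}$$

PROOF. Fix a leak and condition on it throughout. Suppose it contains $k_h$ high and $k_l$ low worlds of the main group. Let $V$ be the number of unleaked worlds in that group, including the agent's own. Before conditioning on her signal, define
$$C_i=\frac{\Pr(\text{balanced at }i)}{V},\qquad Z=\sum_{i\ge J}i\,C_i.$$
We have $Z>0$. If $r=1$, the leak can be completed to a group balanced at $J+k$. If $r\ge2$, it can be completed to one balanced at $J$, with the remaining worlds neither high nor low.

The report vectors of the $V$ unleaked worlds are independent and identically distributed. So the probability that the group is balanced at $i\ge J$ and the agent's world is high equals $(i-k_h)C_i$. For a low world it is $(i-k_l)C_i$. Given these events, she observes $h$ with probability $c$ and $a$, respectively.

The pilot group is independent of the main group and of her signal. The expectation $\bar p$ of $\hat p$ satisfies $|\bar p-p|\le k/M$. Using $i-k_h\ge(1-\kappa)i$ and $i-k_l\le i$, we get
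$$\begin{aligned}
p\,E[D\mid S=h]&=(1+\kappa\bar p)\,c\sum_{i\ge J}(i-k_h)C_i-\big(1+\kappa(1-\bar p)\big)\,a\sum_{i\ge J}(i-k_l)C_i\\
&\ge Z\big[(c-a)-\kappa(1-\bar p)(a+c)-\kappa^2\bar p\,c\big].
\end{aligned}$$
With $m=(a+c)/2$ we have $|m-p|\le(c-a)/2$, and so
$$(1-\bar p)(a+c)=2m(1-m)+2m(m-\bar p)\le\tfrac12+(c-a)+2k/M.$$
The bracket is therefore positive by (11). Both the mechanism and (11) are unchanged when $h$ and $l$ are exchanged, which handles the low signal. □

**THEOREM 6.3 (UPPER BOUND).** *As $b\to0$, uniformly in $k\ge1$ and $r\ge1$,*
$$N(k,r,b)\le(1+o(1))\,\frac{k}{\varphi_r(\sqrt{2b})}.$$

PROOF. Fix $\epsilon>0$ and let $g=(1-b/2)\varphi_r(\sqrt{2b})\le\sqrt{2b}$. Choose
$$J=\Big\lceil\frac{(1+\epsilon)k}{2g}\Big\rceil,\qquad M=\Big\lceil\frac{k}{\sqrt g}\Big\rceil.$$
Then $\kappa\le2g/(1+\epsilon)$, so $J>k$ for small $b$. By Lemma 6.1, the left side of (11) is at least $(1-2g)g$ for every $b$-type. The right side is at most $g(1+4\sqrt g+4g)/(1+\epsilon)$. Thus (11) holds once $b$ is small in terms of $\epsilon$ alone. The number of other worlds is
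$$M+2(J+k)-1\le\frac kg\big(1+\epsilon+\sqrt g+4g\big).$$
As $\epsilon$ was arbitrary, the theorem follows. □

Theorems 5.3 and 6.3, together with Lemma 3.1, prove (1).

### 6.3. The Size of the Incentives

For many types the main group is rarely balanced, so the incentives are tiny. For large $k$, tiny incentives are unavoidable in every mechanism that uses appreciably fewer than $k/(2b)$ worlds.

**THEOREM 6.4.** *Let $b\le1/20$, $\alpha=2b(1+8b)$, $k\ge1$ and $\epsilon\in(0,1)$. If a $k$-leak truthful $(n,r)$-mechanism has payments in $[0,1]$, margin $\gamma$, and $n\le(1-\epsilon)k/\alpha$, then $\gamma\le2e^{-\epsilon^2k/2}$.*

PROOF. Let $\nu$ put probability $\alpha/(1-\alpha)$ on state $0$ and the rest on state $1/2$. Its belief change is
$$\frac{\alpha(1-2\alpha)}{2(1-\alpha)}>b+4b^2\big(2-(1+8b)^2\big)>b.$$
Moving state $0$ slightly upward gives $b$-types. By continuity, the margin inequalities also hold for $\nu$, with the leaked reports fixed and the other worlds drawn from $\nu$. Under $\nu$, an agent who observes $h$ is certain that her world has state $1/2$.

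Now draw $y$ from state $1/2$. Independently give each other world state $0$, $1$ or $1/2$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Let $\bar D$ be the expectation of $D$ in this experiment, and let $\pi=\Pr(\mathrm{Bin}(n,\alpha)>k)$.

Condition on the set $K$ of worlds in state $1$. Their reports are all high, and the states of the remaining other worlds are independent draws from $\nu$. If $|K|\le k$, the conditional expectation of $D$ is therefore at least $\gamma$. Since $|D|\le1$, we get $\bar D\ge(1-\pi)\gamma-\pi$.

Conditioning instead on the worlds in state $0$, and using the mirror image of $\nu$ with signal $l$, gives $\bar D\le-(1-\pi)\gamma+\pi$. Hence $\gamma\le(1+\gamma)\pi\le2\pi$. Finally, the Chernoff bound gives $\pi\le((1-\epsilon)e^\epsilon)^k\le e^{-\epsilon^2k/2}$. □

By Theorem 4.1, empirical peer shadowing has margin $b\epsilon/(1+\epsilon)$ as soon as $n\ge(1+\epsilon)k/(2b)$. So for fixed $b\le1/20$ and every $r$, the number of worlds needed to keep the margin away from zero as $k$ grows is $k/(2b)$ to first order, up to the factor $1+8b$.

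## 7. CONCLUSION

With secret samples, binary minimal peer prediction needs no other world when $b>\frac32-\sqrt2$, and exactly one otherwise. Once samples can leak, the belief change bound governs the number of worlds through (1). Empirical peer shadowing is asymptotically optimal for its inputs. More agents per world can replace some worlds, but with bounded payments the resulting incentives decay exponentially in the number of leaks.

Formula (1) is asymptotic, and we do not know $N(k,r,b)$ exactly for fixed $b\le b^*$ and $k\ge1$. The lower bound also requires truthfulness after every leak, and it lets all $r$ reports of a leaked world be seen. Fewer worlds may suffice if only likely leaks matter, or if reports leak one at a time. Non-binary signals remain open as well.
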